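# Minimax Real-Time Search with Limited Memory: A Tight Trade-Off for Look-Ahead One

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Max LRTA* reaches a goal state of every safely explorable nondeterministic domain with $n$ states after $O(n^2)$ action executions. To do so, it stores about $\log n$ bits per state. In this article, we determine how much of this memory is needed. We consider uninformed agents with look-ahead one that know $n$. We count action executions but not planning time, and we do not bound the numbers of actions and successor states.

We introduce Quantile Min-Max LRTA*, a method that repeatedly rounds its u-values down to a small set of thresholds. Fix $k\ge2$ and $\varepsilon>0$, and let $\log^{(k)}$ be the $k$-fold iterated logarithm. With $(1+\varepsilon)\log^{(k)}n$ bits per state, the method executes at most $n^{k+1+o(1)}$ actions. We show that this is tight. With $(1-\varepsilon)\log^{(k)}n$ bits per state, every agent needs $n^{k+2-o(1)}$ action executions in some domain, and with $o(\log n)$ bits per state it needs $n^{3-o(1)}$. These lower bounds hold for randomized agents that organize their memory in any way, even if nature chooses successor states uniformly at random.

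Thus, any fixed iterated logarithm of $n$ is a sufficient number of bits per state for a polynomial plan-execution time, but no constant is. For every sufficiently large constant, the optimal worst-case plan-execution time is $n^{\log^*n+O(1)}$.

## 1 Introduction

Real-time heuristic search methods act before they have found a complete plan. They avoid cycling by storing values with the states. Min-Max LRTA* [9, 10] extends LRTA* [12] to nondeterministic domains, where an opponent called nature selects the outcome of each action. Koenig [9] proved that it executes at most $(n^2-n)/2$ actions in safely explorable domains with $n$ states. He also named its memory consumption as a weakness, since every state can end up with a stored value.

We study how far this memory can be reduced. The question differs from its off-line counterpart. An off-line search method can discard a value and later revisit the states from which it was computed. An agent in a nondeterministic domain may be unable to return to these states. The actions that it executes in the attempt can take it to other states whose values it has also discarded. It is therefore not obvious that an agent can forget most of what it has learned and still reach a goal state in polynomial time.

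We show that it can, and we determine the price. Logarithms are to base two, $\log^{(k)}$ is the $k$-fold iterated logarithm, and $\log^*n$ is the smallest $k$ with $\log^{(k)}n\le1$. Figure 1 shows the best worst-case plan-execution time of uninformed agents with look-ahead one in safely explorable domains. The upper bound in the first row is from [9]. The other rows are new.

| Bits of memory divided by $n$ | Action executions |
|---|---|
| at least $\lceil\log n\rceil$ | $\Theta(n^2)$ |
| from $(1+\varepsilon)\log\log n$ to $o(\log n)$ | $n^{3\pm o(1)}$ |
| from $(1+\varepsilon)\log^{(k)}n$ to $(1-\varepsilon)\log^{(k-1)}n$, for fixed $k\ge3$ | $n^{k+1\pm o(1)}$ |
| a sufficiently large constant | $n^{\log^*n+O(1)}$ |

Figure 1: Memory and Plan-Execution Time

The trade-off is a staircase. Each further application of the logarithm costs one factor of $n$. From $\log\log n$ downward, we also locate each step up to a factor of $1+o(1)$ in memory.

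The algorithmic contribution of this article is Quantile Min-Max LRTA*. It selects actions and updates u-values as Min-Max LRTA* does, but it also lowers u-values so that they can be stored compactly. The analytical contribution is a matching lower bound that assumes nothing about what the agent stores. In particular, models of the domain, policies and hash tables cannot improve the exponents in Figure 1.

We first review Min-Max LRTA* and describe its limited-memory version. We then prove the upper and lower bounds and relate them to earlier work.

## 2 Unlimited Memory: Min-Max LRTA*

In this section, we recall the notation of [9]. A domain has a set $S$ of $n$ states, a start state, and a set $G$ of goal states. Executing an action $a\in A(s)$ in state $s$ results in a state of the nonempty set $succ(s,a)$, chosen by nature. The *minimax goal distance* $gd(s)$ is the smallest number of action executions with which the agent can force a visit to a goal state from $s$. It is zero in goal states and satisfies

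$$gd(s)=1+\min_{a\in A(s)}\max_{s'\in succ(s,a)}gd(s')$$

elsewhere. A domain is *safely explorable* if all minimax goal distances are finite. They are then at most $n-1$. Our method ignores actions with $s\in succ(s,a)$, which changes no minimax goal distance.

Min-Max LRTA* maintains *u-values* that are *admissible*, that is, $0\le u(s)\le gd(s)$. With look-ahead one, it selects an action $a$ that minimizes $\max_{s'\in succ(s,a)}u(s')$. It then sets

$$u(s):=\max\Big(u(s),\,1+\max_{s'\in succ(s,a)}u(s')\Big)$$

and executes $a$. This update preserves admissibility, and $n\lceil\log n\rceil$ bits suffice to store integer u-values.

The analysis in [9] observes that the sum of the u-values of all states other than the current one grows with every action execution. We use the same potential at several scales.

## 3 Limited Memory: Quantile Min-Max LRTA*

In this section, we describe how to forget. Lowering a u-value preserves admissibility, but it can undo progress. Our method therefore preserves a few quantiles of the u-values. It rounds all u-values down to thresholds near these quantiles and recomputes finer values only between the two thresholds that enclose the current state. If the finer values no longer fit into memory, then so many states have risen that a quantile rises as well. The method stores the finer values recursively in the same way.

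We write $L_0:=n$ and $L_j:=\log L_{j-1}$. The method has $k\ge2$ levels, where $L_k\ge2$. The *capacities* of the levels are

$$z_k:=n\qquad\text{and}\qquad z_j:=\lceil n/(L_jL_{j+1})\rceil\quad\text{for }1\le j<k.$$

For $2\le j\le k$, we also define

$$B_j:=\lceil z_j/z_{j-1}\rceil,\qquad h_j:=\lceil L_j\rceil,\qquad \beta_j:=\lceil n^{1/h_j}\rceil .$$

The method consists of nested calls Search$(j,lo,hi)$ with integers $1\le lo<hi\le n$, shown in Figure 2. A call is *valid* if, when it begins, the current state has u-value $lo$ and no u-value lies strictly between $lo$ and $hi$. Its *region* is the set of states with u-value $lo$ at that time, and its *width* is $D:=hi-lo$. During the call, a state is *raised* if its u-value lies strictly between $lo$ and $hi$.

> Initially, $u$ is zero on goal states and one elsewhere. Unless it starts in a goal state, the agent calls Search$(k,1,n)$. The variable $s$ always denotes the current state.
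>
> **Search$(j,lo,hi)$**
>
> 1. If $u(s)<lo$, then lower all raised states to $lo$ and return *down*.
> 2. If $u(s)=hi$, then lower all raised states to $lo$ and return *up*.
> 3. If at least $z_j$ states are raised, then lower $z_j$ of them to $lo+1$, lower the other raised states to $lo$, and return *full*.
> 4. If $j=1$:
>    - (a) Select an action $a\in A(s)$ that minimizes $\max_{s'\in succ(s,a)}u(s')$.
>    - (b) $u(s):=\min(hi,\ \max(u(s),\,1+\max_{s'\in succ(s,a)}u(s')))$.
>    - (c) If $u(s)<hi$, then execute $a$.
> 5. If $j>1$:
>    - (a) Let $\theta:=u(s)$, and let $\theta'$ be the smallest threshold above $\theta$.
>    - (b) Search$(j-1,\theta,\theta')$.
>    - (c) Recompute the quantiles and thresholds. Round the u-value of every raised state down to a threshold, namely the largest one that does not exceed it.
> 6. Go to 1.

Figure 2: Quantile Min-Max LRTA*

It remains to define the quantiles and thresholds of a call with $j>1$. When we discuss a single call, we write $B,h,\beta$ for $B_j,h_j,\beta_j$, and $z$ for $z_{j-1}$. We also measure thresholds and u-values relative to $lo$, writing $w(s):=u(s)-lo$.

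**Definition 1** *For $i=1,\dots,B$, the quantile $q_i$ is the largest $v\in\{1,\dots,D-1\}$ such that at least $iz$ states satisfy $v\le w(s)<D$. It is zero if there is no such $v$.*

**Definition 2** *For $e=0,\dots,h$, an $e$-cell is an interval $[c\beta^e,(c+1)\beta^e)$ with an integer $c\ge0$. A cell is marked if it contains a quantile. The thresholds are $D$ and all endpoints of marked cells that are smaller than $D$.*

Since $\beta^h\ge n$, the $h$-cell $[0,\beta^h)$ contains all quantiles. Thus, zero is a threshold. Every quantile is a threshold as well, being the left endpoint of a marked $0$-cell. There are at most $2B(h+1)$ thresholds below $D$.

The following theorem describes the net effect of a call.

**Theorem 1** *Consider a valid call that begins with admissible u-values. All calls that it makes are valid, and the u-values remain admissible. If it returns, then exactly one of the following holds.*

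- *Down: All u-values are as they were before the call, and the current state has a u-value below $lo$.*
- *Up: The current state belongs to the region, and its u-value has changed from $lo$ to $hi$. No other u-value has changed.*
- *Full: The current state belongs to the region. The u-values of exactly $z_j$ states have changed from $lo$ to $lo+1<hi$. No other u-value has changed.*

**Proof:** See the appendix. ■

## 4 Analysis of the Plan-Execution Time of Quantile Min-Max LRTA*

### 4.1 Assumptions

In this section, we specify the agents to which our upper and lower bounds refer. The states have the names $1,\dots,n$. The agent knows $n$ but has no other prior knowledge of the domain. The *view* of a state consists of its name, its actions, the names of the possible successor states of each action, and which of these are goal states.

**Definition 3** *An agent with $M$ bits has at most $2^M$ possible memory contents. In every step, it receives the view of the current state. As a possibly randomized function of this view and its memory content, it chooses an action and its next memory content.*

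All information that persists between action executions counts toward $M$, whether or not it is attached to states. Computation within a step is unrestricted.

The *complexity* of an agent is the supremum of its expected number of action executions over all safely explorable domains with $n$ states, all start states and all strategies of nature. We write $T(n,M)$ for the infimum of the complexities of all agents with $M$ bits.

### 4.2 Properties of Quantiles and Thresholds

In this section, we bound how much a call forgets. The calls that it makes on Line 5(b) are its *subcalls*. A subcall is *inner* if the call goes on to make another subcall. Before and after every inner subcall, the current state lies in the region, and $0\le w<D$ holds throughout the region.

The cells in Definition 2 ensure that a large loss can occur only when a quantile crosses the boundary of a large cell. This happens rarely because quantiles never decrease.

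**Theorem 2** *Every valid call with $j>1$ has the following properties.*

*(a) Inner subcalls and the roundings that follow them never decrease a quantile. Every inner subcall that returns full increases a quantile.*

*(b) Let $0\le f<h$. Summed over all states and all roundings that follow inner subcalls, the quantities $\lfloor w(s)/\beta^f\rfloor$ decrease by at most $h\beta B\,nD/\beta^f$.*

*(c) Every subcall can be assigned a scale $e\in\{0,\dots,h-1\}$ such that $\theta$, measured relative to $lo$, is a multiple of $\beta^e$ and $\theta'-\theta\le\beta^{e+1}$.*

**Proof:** See the appendix. ■

### 4.3 Upper Bound on the Plan-Execution Time

In this section, we show that each level costs roughly one factor of $n$. We charge every subcall its width. A subcall that returns *up* pays by increasing a u-value, and one that returns *full* pays by increasing a quantile. A subcall that returns *down* pays by increasing the potential of [9], measured at the scale of the subcall.

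**Theorem 3** *Consider a valid call with $j>1$ and width $D$, all of whose subcalls return. Then the call returns, and the widths of its subcalls sum to at most $6h^2\beta^2B\,nD$.*

**Proof:** We bound the total width of the inner subcalls for each return value.

*Full.* The quantiles are integers between $0$ and $D-1$. By Theorem 2(a), there are at most $BD$ such subcalls. Their total width is at most $BnD$.

*Up.* The sum of $w$ over the region starts at zero and stays below $nD$. No inner subcall decreases it, and one that returns *up* increases it by its width. By Theorem 2(b) with $f=0$, the roundings decrease it by at most $h\beta BnD$. The total width is therefore at most $(1+h\beta B)nD$.

*Down.* For $0\le e<h$, let

$$\Phi_e:=\sum_{s'}\lfloor w(s')/\beta^e\rfloor,$$

where $s'$ ranges over the states of the region other than the current state. This potential starts at zero and never exceeds $nD/\beta^e$.

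Suppose that an inner subcall returns *up* or *full*. The old and new current states both had value $\theta$ before it, and no value is smaller after it. Hence $\Phi_e$ does not decrease.

Suppose instead that it returns *down*. All values are unchanged, and the agent has moved from a state with value $\theta$ to a state with a smaller value. Hence $\Phi_e$ does not decrease. It increases by at least one if the subcall has scale $e$, because $\theta$ is then a multiple of $\beta^e$.

By Theorem 2(b), at most $(1+h\beta B)nD/\beta^e$ inner subcalls of scale $e$ can thus return *down*. Each has width at most $\beta^{e+1}$. Summing over $e$ gives a total width of at most $h\beta(1+h\beta B)nD$.

All widths are at least one, so there are only finitely many inner subcalls and the call returns. Its last subcall has width at most $D$. The four bounds sum to at most $6h^2\beta^2BnD$. ■

**Theorem 4** *Let $k\ge2$ and $L_k\ge2$. Quantile Min-Max LRTA\* with $k$ levels is a deterministic agent with $n(L_k+O(\log L_k))$ bits. In every safely explorable domain with $n$ states, it reaches a goal state after at most $n^{k+1+O(1/L_k)}$ action executions, whatever nature does. The implied constants are independent of $k$ and $n$.*

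**Proof:** We repeatedly use $L_{j-1}=2^{L_j}\ge2L_j$ for $j\le k$. It implies

$$\sum_{j=2}^k 1/L_j\le2/L_k\qquad\text{and}\qquad\sum_{j=2}^kL_j\le2L_2.$$

*Plan-execution time.* Consider a valid call with $j=1$. Each action leads to a state whose u-value is at least one below the updated u-value of the state that it leaves. Thus, each action that stays in the region increases the sum of $w$ over the non-current states of the region. The call therefore returns after at most $(n-1)(D-1)+1\le nD$ action executions.

By Theorem 3 and induction, Search$(k,1,n)$ returns after at most

$$n^{k+1}\prod_{j=2}^k6h_j^2\beta_j^2B_j$$

action executions. We have $h_j\le2L_j$, $\beta_j\le2n^{1/L_j}$ and $B_j\le2L_{j-1}L_j$. The $j$th factor of the product is thus at most $2^{O(L_j)}n^{2/L_j}$. The whole product is at most $2^{O(L_2)}n^{4/L_k}$, which is $n^{O(1/L_k)}$ because $L_2/L_1=O(1/L_2)$.

*Correctness.* The outermost call cannot return *up*, since admissible u-values are smaller than $n$. It cannot return *full*, since fewer than $z_k=n$ states are non-goal states. It therefore returns *down*, in a state with u-value zero. This is a goal state.

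*Memory.* Whenever an action is executed, one call is active on each level. For each of them we store $lo$, $hi$, the thresholds and a table. On level $j>1$, the table lists the states that were raised when the active subcall began, with their u-values at that time. On level one, it lists the currently raised states with their u-values. The u-value of a non-goal state is its entry in the lowest-level table that lists it, or one if no table does. Together with the view, this determines the next step.

The table on level $j$ lists at most $z_j$ states. For $j>1$, each entry is a threshold and takes $\lceil\log(2B_j(h_j+1))\rceil=L_j+O(\log L_j)$ bits. For $j=1$, each entry takes $\lceil L_1\rceil$ bits.

We store the table on level $k$ as an array with $n$ entries. On a level $j<k$, the set of listed states can be encoded with $O(z_j\log(3n/z_j))$ bits. That table therefore takes $O(z_jL_j)=O(n/L_{j+1})$ bits, and these amounts sum to $O(n)$. The thresholds and call parameters take $(\log n)^{O(1)}$ bits. ■

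## 5 Lower Bound on the Plan-Execution Time of All Agents

In this section, we show that the factor of $n$ per level cannot be avoided. We fix an arbitrary agent with $M$ bits. Nature always chooses uniformly at random among the possible successor states.

We build a gadget, called a lock, that the agent can pass quickly only if it knows more about the lock than fits into its memory. The agent thus needs many attempts every time it enters the lock. Each attempt forces it through a smaller lock with the same property, and so the numbers of attempts multiply.

### 5.1 Locks

**Definition 4** *A passage is a set $K$ of non-goal states with an entry state in $K$ and a non-goal exit state outside $K$. All successor states of states in $K$ lie in $K$ or are the exit, and the exit can be forced from every state in $K$. The delay of the passage is the expected number of action executions from entry to exit, minimized over the memory content with which the agent enters.*

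Because of the minimum, a bound on the delay applies to every traversal, whatever the agent has seen before.

A *lock* has integer parameters $t\ge4$, $m\ge4$ and $1\le W\le n$. We set $R:=\lceil2mt^2\ln(4n)\rceil$ and write $[m]$ for $\{1,\dots,m\}$. The lock contains disjoint passages $K_1,\dots,K_m$. It has a *bundle* for every pair $(r,x)\in[R]\times[W]$. Each bundle has a *key* $\pi_{r,x}:[mt]\to[m]$ that takes every value exactly $t$ times. Figure 3 shows the transitions. The names of the states do not depend on the keys.

> The lock is entered at the entry of $K_1$. The exit of $K_i$ is hub$(i,1)$.
>
> - **hub$(i,r)$**, for $i\in[m]$ and $r\in[R]$, has one action. Its successor states are menu$(i,r,x)$ for $x\in[W]$.
> - **menu$(i,r,x)$** displays the set $Y=\{y:\pi_{r,x}(y)\le i\}$. It has one action for every $t$-element subset $Z\subseteq Y$, listed in lexicographic order. The successor states of this action are door$(r,x,y)$ for $y\in Z$.
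> - **door$(r,x,y)$**, for $y\in[mt]$, has the *label* $\ell=\pi_{r,x}(y)$ and one action. If $r<R$, it leads to hub$(\ell,r+1)$. If $r=R$, it leads to the entry of $K_{\ell+1}$, or to the exit of the lock if $\ell=m$.

Figure 3: A Lock

The *correct* action at menu$(i,r,x)$ is $Z=\pi_{r,x}^{-1}(i)$. Correct actions force the exit, so the lock is itself a passage. It has at most $(t+2)mRW$ states outside $K_1,\dots,K_m$.

A *round* of *stage* $i$ consists of a traversal of $K_i$ followed by $R$ visits to a hub, a menu and a door. The labels in a round never increase and are at most $i$. The round is *perfect* if all of them equal $i$. Only a perfect round advances the agent to a higher stage, and it advances it by one. To leave the lock, the agent must therefore complete a perfect round of every stage.

The idea of the next proof is as follows. A perfect round is unlikely unless the agent would also have acted correctly at most of the menus that nature did not choose. A fast traversal thus lets us predict most keys, including those of bundles that the agent never visited. A single memory content can do this for only very few choices of the keys.

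**Theorem 5** *Assume that $K_1,\dots,K_m$ have delay at least $\tau$ and that*

$$M\le(t-2)\,mRW\,(\log m-2).\tag{1}$$

*Then there are keys for which the lock has delay at least $\tau W/(2t)$.*

**Proof:** Let $Q:=\lfloor W/t\rfloor$. Fix the memory content $\mu$ with which the agent enters. Let $E$ be the event that it reaches the exit within $Q$ rounds. A choice of keys is *bad for $\mu$* if $E$ has probability at least $1/2$. We show that at most a fraction $2^{-M-1}$ of all choices is bad for $\mu$.

*Predicting the keys.* Suppose that the agent arrives at hub$(i,r)$ with memory content $\nu$, that nature then chooses $x$, and that the menu displays $Y$. Let $g(\nu,i,r,x,Y)$ be the subset $Z$ that the agent is most likely to choose, with ties broken in a fixed way. The function $g$ depends on the agent but not on the keys.

If $E$ occurs, let $\nu_{i,r}$ be the memory content on arrival at hub$(i,r)$ in the first perfect round of stage $i$. For every bundle $(r,x)$, define

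$$Y_m:=[mt],\qquad Y_{i-1}:=Y_i\setminus g(\nu_{i,r},i,r,x,Y_i)\quad\text{for }i=m,\dots,1.$$

We predict the key that takes the value $i$ on $Y_i\setminus Y_{i-1}$. The predictions are determined by the *transcript* of the traversal, that is, its sequence of views, memory contents and actions. Let $E'$ be the event that $E$ occurs and at most $RW/t$ predictions are wrong.

*Bad keys make $E'$ likely.* Fix the keys. Let $p(i,r,\nu)$ be the probability that the next door has a label other than $i$ when the agent arrives at hub$(i,r)$ with memory content $\nu$.

Consider a round of stage $i$, and let $\nu_1,\nu_2,\dots$ be the memory contents on arrival at its hubs. Let $X_0:=1$. Let

$$X_r:=\exp\Big(\sum_{r'\le r}p(i,r',\nu_{r'})\Big)$$

if the round reaches its first $r$ doors and all of them have label $i$, and $X_r:=0$ otherwise. Since $(1-p)\exp(p)\le1$, the sequence $X_r$ is a supermartingale. By Markov's inequality, the probability that the round is perfect and has $\sum_rp(i,r,\nu_r)>\ln(4n)$ is at most $1/(4n)$. This holds conditionally on everything before the round. Since $Q\le n$, the probability that it happens in any of the first $Q$ rounds is at most $1/4$.

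If the keys are bad for $\mu$, then with probability at least $1/4$ the event $E$ occurs and

$$\sum_{i,r}p(i,r,\nu_{i,r})\le m\ln(4n).\tag{2}$$

Suppose that the prediction for $(r,x)$ is wrong, and take the largest $i$ for which $Y_i\setminus Y_{i-1}\ne\pi_{r,x}^{-1}(i)$. Then $Y_i$ is the set that menu$(i,r,x)$ really displays, and the correct action is not the one given by $g$. The correct action is therefore chosen with probability at most $1/2$. Every other action reaches a door with a smaller label with probability at least $1/t$. Nature chooses $x$ with probability $1/W$, so this bundle contributes at least $1/(2tW)$ to $p(i,r,\nu_{i,r})$.

By (2), at most $2tWm\ln(4n)\le RW/t$ predictions are wrong. Thus, $E'$ has probability at least $1/4$ for keys that are bad for $\mu$.

*Random keys make $E'$ unlikely.* Now choose all keys independently and uniformly at random. The number of possible keys of one bundle is

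$$\prod_{i=1}^m\binom{it}{t}\ge(m!)^t\ge2^{mt(\log m-3/2)}.$$

Condition on any transcript for which $E$ occurs. This fixes all predictions. The transcript visits at most $QR\le RW/t$ bundles, and its probability depends only on their keys. The keys of the other bundles thus remain independent and uniform.

For $E'$ to occur, at least $(1-2/t)RW$ of these other keys must equal their predictions. A union bound over the subsets of bundles shows that this has probability at most

$$2^{RW}\cdot2^{-(t-2)mRW(\log m-3/2)}\le2^{RW-M-(t-2)mRW/2}\le2^{-M-3}.$$

Here we used (1) and $(t-2)m\ge8$. Comparing the two bounds on $E'$ shows that the keys are bad for $\mu$ with probability at most $2^{-M-1}$.

*Choosing the keys.* There are at most $2^M$ memory contents, so some choice of keys is bad for none of them. Fix this choice and any $\mu$. If some round fails to end with positive probability, then the expected number of action executions is infinite. Otherwise, each of the first $Q+1$ rounds begins with probability more than $1/2$. Each round that begins takes at least $\tau$ action executions in expectation. The delay is thus at least $(Q+1)\tau/2\ge\tau W/(2t)$. ■

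### 5.2 Nested Locks

In this section, we place locks inside locks. A lock with $m$ labels holds about $\log m$ bits per state. Each passage inside it has only about a $1/m$ fraction of the states. To satisfy (1), the next lock must therefore hold at least about $m$ bits per state, which requires exponentially many labels. This is the source of the iterated logarithms.

Given integers $t\ge4$, $k\ge0$ and $m_1,\dots,m_k\ge4$, define

$$n_1:=\lfloor(1-1/t)n\rfloor-2,\qquad n_{j+1}:=\Big\lfloor\frac{n_j}{tm_j}\Big\rfloor,$$

$$R_j:=\lceil2m_jt^2\ln(4n)\rceil,\qquad W_j:=\Big\lfloor\frac{(1-1/t)\,n_j}{(t+2)m_jR_j}\Big\rfloor.$$

**Theorem 6** *Assume that $n\ge t$ and $n_{k+1}\ge1$. Assume also that, for every $j\in[k]$, we have $W_j\ge1$ and $(m_j,R_j,W_j)$ satisfies (1). Then there is a safely explorable domain with $n$ states in which the expected number of action executions of the agent is at least*

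$$\frac{\lfloor n/t\rfloor}{2}\;n_{k+1}\prod_{j=1}^k\frac{W_j}{2t}.$$

**Proof:** A passage of depth $k+1$ is a directed path with $n_{k+1}$ states. A passage of depth $j\le k$ is a lock with parameters $t,m_j,W_j$ that contains $m_j$ passages of depth $j+1$. By induction, it has at most $(1-1/t)n_j+m_jn_{j+1}\le n_j$ states.

We first name all states. We then choose the keys of every lock separately by Theorem 5, starting with the deepest locks. The behavior of the agent within a passage depends only on that passage and its memory content on entry, so later choices do not affect earlier delays. The passage of depth one then has delay at least $n_{k+1}\prod_jW_j/(2t)$.

Its entry is the start state. Its exit is a new state with $F:=\lfloor n/t\rfloor$ deterministic actions that lead to $F$ different leaves. Each leaf has one action, which leads back to the start state. We add a goal state, and fill up to $n$ states with states that lead to the start state.

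In a run in this domain, rank the leaves in the order of their first visits. Leaves that are never visited have rank infinity. Some leaf has expected rank at least $F/2$. Redirect its action to the goal state, which makes the domain safely explorable.

The run is unaffected until this leaf is first visited. If the leaf is missed forever with positive probability, then the expected number of action executions is infinite. Otherwise, the agent begins at least $F/2$ traversals of the passage in expectation. Multiplying by the delay proves the theorem. ■

**Theorem 7** *The following bounds hold as $n\to\infty$, even if nature is restricted to uniformly random choices.*

*(a) For fixed $k\ge2$ and $\varepsilon>0$, if $M\le(1-\varepsilon)n\log^{(k)}n$, then $T(n,M)\ge n^{k+2-o(1)}$.*

*(b) If $M=o(n\log n)$, then $T(n,M)\ge n^{3-o(1)}$.*

*(c) For every fixed $b$, if $M\le bn$, then $T(n,M)\ge n^{\log^*n-O(1)}$. The implied constant depends on $b$.*

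**Proof:** See the appendix, which chooses the parameters of Theorem 6. ■

### 5.3 The Trade-Off

**Theorem 8** *The function $T(n,M)$ has the values shown in Figure 1, for every fixed $\varepsilon>0$.*

**Proof:** The first row follows from the bound of [9] and from Theorem 6 with $k=0$ and $t=4$.

For fixed $k\ge2$, Theorem 4 gives $n^{k+1+o(1)}$ action executions with $(1+o(1))nL_k$ bits. The matching lower bound is Theorem 7(b) for $k=2$. For $k\ge3$, it is Theorem 7(a) with $k-1$ in place of $k$.

For the last row, apply Theorem 4 with the largest $k$ such that $L_k\ge2$. Then $L_k<4$ and $k\le\log^*n$. The agent thus uses $O(n)$ bits and executes at most $n^{\log^*n+O(1)}$ actions. Theorem 7(c) gives the lower bound. ■

## 6 Alternative Approaches

In this section, we compare our results with earlier work and identify the ideas that we have borrowed.

**Memory-bounded heuristic search.** SMA* [15] and the learning-based framework of Hernández et al. [8] discard information and regenerate it later. They operate off-line in deterministic domains, where regenerating a state requires no action executions. Sturtevant and Bulitko [16] prove lower bounds on state revisits in real-time search, but not as a function of memory. We know of no earlier polynomial bound for all safely explorable domains with $o(\log n)$ bits per state. We also know of no earlier superpolynomial lower bound for arbitrary agents with $O(n)$ bits in these domains.

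**Exploration of directed graphs.** Strongly connected directed graphs can be explored with small memories at their vertices or edges [1, 5]. Menc, Pająk and Uznański [13] prove time lower bounds for agents that carry no memory between vertices. These results concern deterministic moves in anonymous graphs, and the memory of a vertex may grow with its degree. Our agents see names and can access all of their memory at any time, but they do not control the outcomes of their actions.

**Space-efficient graph algorithms.** The closest predecessor of our method is the depth-first search of Elmasry, Hagerup and Kammer [4], which retains coarse positions for dropped stack entries. Hagerup [7] refined this idea to obtain linear time with $O(n\log^{(k)}n)$ bits for every fixed $k$. The idea of a hierarchy of coarse positions comes from this work, and keeping order statistics in limited space goes back at least to [14]. These depth-first searches have random access to the graph, so further levels are cheap for them. Theorem 7 shows that each level costs an agent a factor of nearly $n$.

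**Lower-bound techniques.** We use a union bound over the memory contents at the start of a phase, as in [2], and a prediction argument of the kind used in [6]. Hiding the goal behind one of many actions that otherwise reset the agent is standard in exploration lower bounds [11]. Superpolynomial time-space lower bounds for directed reachability are known for jumping automata with polynomially sublinear space [3]. Our bound allows arbitrary computation and more than linear space. It relies instead on the fact that the agent has to travel to the states that it inspects.

## 7 Extensions and Future Work

In this section, we discuss the limitations of our results. Quantile Min-Max LRTA* looks only one action ahead, but it sometimes scans its tables between action executions. Its planning time per action is therefore not constant. We also make no claim that it improves its plan-execution time over repeated tasks.

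The lower bounds concern look-ahead one and use domains with growing numbers of actions and successor states. They leave open the trade-offs for larger local search spaces, for domains with a bounded number of actions per state, and for deterministic domains. Finally, we have not determined how the exponent falls from three to two as the memory grows from $o(n\log n)$ to $n\log n$ bits.

## 8 Conclusions

We determined how the plan-execution time of uninformed agents with look-ahead one depends on their memory in safely explorable domains. Min-Max LRTA* is optimal up to constant factors in the following sense: no agent needs $o(n^2)$ action executions, and every agent with $o(n\log n)$ bits needs nearly $n^3$.

Much less memory still suffices for polynomial time. Rounding the u-values to thresholds near their quantiles achieves $n^{k+1+o(1)}$ action executions with $(1+o(1))\log^{(k)}n$ bits per state, for every fixed $k\ge2$. Neither the exponent nor the leading constant of the memory can be improved, and no constant number of bits per state yields a polynomial bound.

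## A Appendix: The Proofs

### A.1 Proof of Theorem 1

Line 4(b) assigns a value no larger than the one that Min-Max LRTA* would assign. All other assignments lower u-values. Thus, admissibility is preserved.

We show by induction on $j$ that the following holds whenever Line 1 is reached.

1. Only u-values of the region have changed, and they lie in $[lo,hi]$.
2. The current state lies in the region or has a u-value below $lo$.
3. No state of the region other than the current state has u-value $hi$.

For $j=1$, an action is executed only if all of its successor states have u-values below the updated value $u(s)<hi$. Such states lie in the region or have u-values below $lo$. If $u(s)$ becomes $hi$, then no action is executed and the call returns.

For $j>1$, all u-values of the region are thresholds whenever Line 5(a) is reached. This holds initially because $lo$ is a threshold, and later because of Line 5(c). States outside the region have u-values below $lo$ or at least $hi$. Hence the subcall is valid, and its region is contained in that of the call. By induction, it has one of the three stated effects. Each of them preserves properties 1 to 3, as does the rounding.

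The three outcomes now follow from Lines 1 to 3. In the outcome *full*, raised states exist, so $lo+1<hi$. ■

### A.2 Proof of Theorem 2

*(a)* By Theorem 1, the net effect of an inner subcall decreases no value, and it leaves all values of the region below $D$. Thus, it decreases no quantile. Rounding does not change a quantile $q_i$, because $q_i$ is a threshold and every value that is at least $q_i$ remains so.

Suppose that an inner subcall returns *full*. Let $c$ be the number of states with $\theta+1\le w<D$ before the subcall. These states are raised, so $c<z_j\le Bz$ by Line 3. Let $i:=\lfloor c/z\rfloor+1$. Then $i\le B$ and $c<iz\le c+z$.

Before the subcall, $q_i\le\theta$. Afterwards, $c+z$ states satisfy $\theta+1\le w<D$, and at most $c$ satisfy $\theta+2\le w<D$. Hence $q_i=\theta+1$. In particular, after any inner subcall, every value in the region is an old threshold or a new quantile.

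*(b)* If an inner subcall changes no quantile, then the rounding after it changes nothing. Otherwise, let the *order* of the rounding be the largest $e$ such that some quantile has moved to a different $e$-cell. Then $0\le e<h$. By (a), there are at most $BD/\beta^e$ roundings of order $e$.

We claim that a rounding of order $e$ keeps every value in its $(e+1)$-cell. Consider a value $v$ that is not a new threshold. It is an old threshold, and thus an endpoint of a cell that was marked and no longer is. This cell is an $e'$-cell with $e'\le e$. The $(e+1)$-cell $C$ that contains it is marked both before and after the subcall. The endpoints of $C$ below $D$ are therefore new thresholds, so $v$ lies in the interior of $C$. It is rounded down no further than the left endpoint of $C$, which proves the claim.

Consequently, a rounding of order $e$ does not change $\lfloor w(s)/\beta^f\rfloor$ if $f>e$. It decreases it by less than $\beta^{e+1-f}$ if $f\le e$. The total decrease is at most

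$$\sum_{e=f}^{h-1}\frac{BD}{\beta^e}\;n\,\beta^{e+1-f}\le\frac{h\beta B\,nD}{\beta^f}.$$

*(c)* Let $e\ge0$ be minimal such that the $(e+1)$-cell that contains $\theta$ is marked. Then $e<h$. The right endpoint of this cell is a threshold or is at least $D$, so $\theta'-\theta\le\beta^{e+1}$.

Suppose that $\theta$ is not a multiple of $\beta^e$. Then $e\ge1$, and $\theta$ lies in the interior of an $e$-cell. Being a threshold, $\theta$ is an endpoint of a marked cell. That cell is smaller than the $e$-cell and contained in it. Hence the $e$-cell is marked, which contradicts the minimality of $e$. ■

### A.3 Proof of Theorem 7

If $t$ and $k$ are fixed and all $m_j$ are $n^{o(1)}$, then all $n_j$ and $W_j$ are $n^{1-o(1)}$. Theorem 6 then gives $n^{k+2-o(1)}$, provided that (1) holds at every depth.

*(a)* Fix $t\ge4$ so large that $\frac{t-2}{t+2}(1-1/t)^3>1-\varepsilon$. Let

$$m_j:=\big\lceil L_{k-j}^{\,1-1/t}\big\rceil\quad\text{for }j<k,\qquad m_k:=\big\lceil2^{L_1^{\,1-1/(2t)}}\big\rceil.$$

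All $m_j$ tend to infinity and are $n^{o(1)}$. The right-hand side of (1) at depth $j$ is

$$C_j=(1-o(1))\,\frac{t-2}{t+2}\,(1-1/t)\,n_j\log m_j.$$

For $j=1$, we have $n_1\sim(1-1/t)n$ and $\log m_1\sim(1-1/t)L_k$. Thus, $C_1\ge(1-\varepsilon)nL_k$ for large $n$.

For $j\ge2$, let $\lambda:=L_{k-j+1}$. Then $m_{j-1}=\lceil\lambda^{1-1/t}\rceil$, and $m_1,\dots,m_{j-2}$ are at most $\lceil\log\lambda\rceil$. Hence $n_j=n/\lambda^{1-1/t+o(1)}$. Moreover, $\log m_j\ge\lambda^{1-1/(2t)}$ for large $n$. For $j=k$, this holds by definition. For $j<k$, it follows from $\log m_j\ge(1-1/t)\lambda$. Therefore, for large $n$,

$$C_j\ge n\lambda^{1/(2t)-o(1)}\ge n\log\lambda\ge nL_k.$$

*(b)* Let $t:=4$ and

$$m_j:=2^{\lceil8M/n_j\rceil+2}.\tag{3}$$

If $W_j\ge1$, then the floor in its definition loses at most a factor of two, so $(t-2)m_jR_jW_j\ge n_j/8$. Thus, (3) implies (1). If $M=o(n\log n)$, then $m_1=n^{o(1)}$, and $k=1$ gives the claim.

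*(c)* We again use $t=4$ and (3). Now $m_1$ is bounded by a constant that depends on $b$. As long as $n_{j+1}\ge1$, we have $n_{j+1}\ge n_j/(8m_j)$, and hence

$$\log m_{j+1}\le\frac{8M}{n_{j+1}}+3\le8m_j(\log m_j-2)+3\le m_j^3.$$

The numbers $a_j:=4m_j^3$ therefore satisfy $a_{j+1}\le2^{a_j}$.

Choose a constant $c$, depending on $b$, such that $k:=\log^*n-c$ satisfies $L_k\ge a_1$ for all large $n$. By induction on $j\le k$, for large $n$,

$$m_j\le a_j\le L_{k-j+1}\le\log n\qquad\text{and}\qquad n_{j+1}\ge n_1/(8\log n)^j\ge1.$$

Thus, $n_{k+1}$ and all $W_j$ are at least $n/(\log n)^{O(k)}\ge1$. Theorem 6 gives

$$T(n,M)\ge n^{k+2}/(\log n)^{O(k^2)}=n^{k+2-o(1)}=n^{\log^*n-O(1)}.\ ■$$
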